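# Worst Typical Performance of the Greedy Algorithm for Maximum Coverage on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takabe, Maehara, and Hukushima analyzed the greedy algorithm for maximum coverage on biregular random graphs and proposed extending the analysis to other ensembles. We ask how much of its good typical performance survives on random graphs with arbitrary bounded degree sequences, for budgets of linear size and ties broken by index or at random. For sets of size $L$, we determine the worst typical approximation ratio $\alpha_L$ exactly in the limit of large mean element degree. Its minimum is $53/75$, at $L=5$, and it tends to $3/4$ as $L\to\infty$. Ensembles with two large set sizes show that no tie-breaking rule can guarantee more than $3/4$. Without the large-degree assumption, the typical ratio still exceeds $1-1/e$ by an absolute constant on every such ensemble.

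## I. Introduction

An approximation algorithm can be judged on its worst instance or on a typical instance of a random ensemble. The second judgment is often more favorable, but it depends on the ensemble. A measure lying between the two is the typical performance on the worst ensemble of a broad class. We study this measure for maximum coverage (max-COV), taking the class of sparse random graphs with prescribed degrees.

In the worst case, the greedy algorithm for max-COV has ratio $1-1/e$ [1], and a better constant is NP-hard to achieve [2]. Takabe, Maehara, and Hukushima [3] compared it with belief propagation and linear-programming (LP) relaxation on biregular random graphs. They derived a budget below which it is typically optimal, and raised this budget numerically by modifying its tie-breaking. They left other random graphs open. For vertex cover, the degree distribution is known to affect such comparisons [4].

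The closest rigorous work is that of Balkanski, Chatzitheodorou, and Sentenac [5], in which each set draws its elements uniformly. For equal set sizes and equally many sets and elements, they prove an expected ratio of at least $1-1/e+c$, and a ratio near one when the sets are large. They also obtain an upper bound of $0.94$ for sets of size two. In their unbalanced extension, $c$ depends on the ratio of sets to elements. Near-optimality is also known for power-law degrees when the marginal gains are at least logarithmic [6].

We allow arbitrary bounded degrees on both sides and a budget proportional to the number of sets. Unlike the main theorems of [5], ours do not cover growing degrees. Except in the second result, ties are broken by index or at random.

1. For sets of size $L$ and sufficiently large mean element degree, the typical ratio is at least $\alpha_L-\epsilon$, where
$$
\alpha_L=1-\max_{\gamma\in\{1,\dots,L-1\}}\frac{\gamma}{L}\left(1+\frac1{\gamma+1}-\frac{\gamma+1}{L}\right). \tag{1}
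$$
Ensembles with at most three element degrees show that $\alpha_L$ cannot be increased.
2. For every $\epsilon>0$, there is an ensemble with two set sizes on which every tie-breaking rule has typical ratio at most $3/4+\epsilon$. This includes the modified greedy algorithm of [3].
3. On every ensemble in our class, the typical ratio is at least $1-1/e+c$, with one absolute constant $c>0$.

Several ideas are borrowed. Pricing elements by reciprocal gains is the classical dual fitting for set cover [7]. Equation (1) comes from a knapsack constraint with harmonic weights, as in bin packing [8]. Its limit $3/4$ is also the ratio of first-fit increasing for maximizing the number of packed items [9]. The use of independent marks on half-edges follows Janson and Luczak [10].

Section II fixes the model, and Sec. III represents the greedy algorithm by independent random variables. Section IV proves the guarantee $\alpha_L$, and Sec. V constructs the bad ensembles. Section VI treats arbitrary ensembles. The final section discusses what remains open.

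## II. Max-COV and random ensembles

### A. Problem and algorithm

An instance is a bipartite graph between $N$ sets $S_i$ and $M$ elements $a$, together with a budget $K\le N$. The largest number of elements covered by $K$ sets is $\mathrm{OPT}$. The relaxed value $\mathrm{LP}\ge\mathrm{OPT}$ is the maximum of $\sum_a y_a$ subject to
$$
y_a\le\sum_{i:\,a\in S_i}x_i,\qquad \sum_i x_i\le K,\qquad 0\le x_i,y_a\le1 .
$$

The *residual degree* of a set is its number of edges to uncovered elements. The greedy algorithm repeatedly chooses a set of maximum residual degree. This maximum is the *gain* of the step, and it is nonincreasing in time. We write $\mathrm{GR}$ for the coverage after $K$ steps. Unless stated otherwise, ties are broken by smallest index or uniformly at random.

### B. Ensembles

An *ensemble* is a sequence of degree sequences and budgets with $N\to\infty$, such that all degrees lie between $1$ and a constant $\Delta$, and $K/N$ is bounded away from zero. The graph is uniform among simple graphs with these degrees. "With high probability" (w.h.p.) refers to $N\to\infty$.

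We work in the configuration model, which pairs the $E$ half-edges of the sets uniformly with the $E$ half-edges of the elements. For bounded degrees, the result is simple with probability bounded away from zero [11], and it is then uniform. We may therefore prove w.h.p. statements in the configuration model and assume simplicity when drawing deterministic conclusions.

Let $R_a$ be the degree of element $a$, and put $W(A)=\sum_{a\in A}R_a/E$.

## III. Deletion process of the greedy algorithm

**Lemma 1.** Fix a partition of the elements into at most four cells, and label each half-edge of a set by the cell of its partner. An event determined by the labels has probability at most $(E+1)^4$ times its probability under independent labels with law $W$.

*Proof.* The true labels are independent labels conditioned to have empirical law $W$. This condition has probability at least $(E+1)^{-4}$ by the method of types [12]. ∎

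The next lemma takes the place of the rate equation of [3].

**Lemma 2.** Give the half-edges of the sets independent uniform *marks* in $(0,1)$. Give the elements independent exponential *clocks* of rates $R_a$. The configuration model and the greedy run can be constructed with the following properties.

1. Elements are covered in the order of their clocks.
2. There are levels $1=v_0\ge v_1\ge\cdots$ such that, after $t$ steps, the half-edges leading to uncovered elements are exactly those of unchosen sets with marks below $v_t$.
3. Given the choices and pairings of the first $t$ steps, the remaining graph is a configuration model.

*Proof.* We expose the pairing during the run. When $S_i$ is chosen, repeat the following while it has an unpaired half-edge.

Pair that half-edge with a uniform half-edge of the uncovered element $a$ whose clock is smallest. By memorylessness, this partner is uniform among the unpaired half-edges of elements.

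Then pair the other half-edges of $a$ one at a time. For each, use an auxiliary coin of the correct bias to decide whether its partner belongs to $S_i$. If it does, choose it uniformly among the unpaired half-edges of $S_i$. Otherwise take the unpaired half-edge with the largest mark among the unchosen sets, and lower the level to that mark.

Given the history, the marks of the unpaired half-edges of unchosen sets are independent and uniform below the current level. This remains true when the next set is chosen, because that choice uses only the history and independent randomness. Hence every partner is uniform among those available, and the three properties follow. ∎

## IV. Typical analysis at large degree

### A. The constant $\alpha_L$

Put $\alpha_1=1$. Equation (1) gives the following values.

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_L$ | $3/4$ | $13/18$ | $17/24$ | $53/75$ | $17/24$ | $139/196$ | $3/4$ |

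With $k=\gamma+1$, the expression maximized in (1) is $\gamma(L-k)/L^2+\gamma/(kL)$. It is at most $(L-1)^2/(4L^2)+1/L$. At $\gamma=\lfloor L/2\rfloor$ it is at least $(L-2)/(4L)+1/(2L)$. Thus, for $L\ge2$,
$$
1-\frac{(L+1)^2}{4L^2}\le\alpha_L\le\frac34 . \tag{2}
$$

For fixed $k$, the maximum of the same expression over real $L$ is $(1+k^{-1}-k^{-2}-k^{-3})/4$. This is at most $75/256<22/75$ unless $k=3$. For $k=3$ the expression is $8/(3L)-6/L^2$, whose maximum over integers is $22/75$, at $L=5$. Hence $\min_L\alpha_L=53/75$.

**Lemma 3.** Let $\gamma\ge1$ and $g_1\le\dots\le g_\ell$ be integers with $\ell\le L$ and $g_r\ge\max(\gamma,r)$. Suppose that
$$
\sum_{r:\,g_r<L}\frac1{g_r+1}\le1 . \tag{3}
$$
Then $\gamma+\sum_r(1-\gamma/g_r)\ge\alpha_L\ell$.

*Proof.* Put $X=\sum_r 1/g_r-1$. We must show that $\gamma X\le(1-\alpha_L)\ell$. If $\ell\le\gamma$, then $X\le0$. We may therefore assume $k=\gamma+1\le\ell$. Let $m$ be the number of indices with $g_r<L$.

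If $m\le k$, then
$$
X\le\frac1k+\frac{\ell-k}{L}. \tag{4}
$$
This bound is affine in $\ell$, so it suffices to check the endpoints. At $\ell=k$ the claim follows from $\gamma/k^2\le1/4$ and (2). At $\ell=L$ it follows from (1).

Suppose $m\ge k+1$. For $g\ge k$ we have $1/g\le(1+1/k)/(g+1)$. For $g=\gamma$, the left side exceeds the right by $1/(\gamma k^2)$, and at most $\gamma$ of the $g_r$ equal $\gamma$. Therefore (3) gives
$$
X\le\frac1k+\frac1{k^2}+\frac{\ell-k-1}{L}.
$$
If $L\le k^2$, this implies (4). Otherwise $X\le\ell/k^2$, so $\gamma X\le\ell/4$. ∎

For $L\le4$, hypothesis (3) is unnecessary. Since $m\le L-1$, the second case occurs only for $L=4$, $\gamma=1$, and $\ell\in\{3,4\}$, where $g_r\ge r$ already gives $X\le7\ell/24$.

### B. Performance guarantee

**Theorem 1.** For every $L$ and $\epsilon>0$ there is a constant $Q$ with the following property. Consider an ensemble with set sizes at most $L$, in which each occurring size $j$ is shared by $N_j\ge Q\min(K,M)$ sets. Let $\alpha$ be the minimum of $\alpha_j$ over these sizes. Then w.h.p.
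$$
\mathrm{GR}\ge(\alpha-\epsilon)\,\mathrm{LP}.
$$

The constant $Q$ does not depend on the element degrees. For equal set sizes, the hypothesis holds at every budget once the mean element degree $LN/M$ is at least $QL$. It also holds at every mean degree once $K/N\le1/Q$.

*Proof.* Let $\gamma$ be the maximum residual degree after $K$ steps. If $K\ge M$ or $\gamma=0$, all elements are covered. We assume otherwise.

For a covered element $a$, let $g_a$ be the gain of the step that covers it. For an uncovered element, put $g_a=\gamma$. Define $\pi_a=1-\gamma/g_a\ge0$. The reciprocals $1/g_a$ sum to one over each step, so
$$
\mathrm{GR}=K\gamma+\sum_a\pi_a . \tag{5}
$$

No set contains more than $r$ elements with $g_a\le r$, because all such elements are uncovered when the maximum residual degree first becomes at most $r$. Thus the sorted values $g_a$ of any subset of a set satisfy $g_r\ge\max(\gamma,r)$. We next show that almost every set also satisfies (3).

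Put $\rho_j=2K/N_j\le2/Q$. For $k\le j$, the expected number of sets of size $j$ with at least $k$ marks below $\rho_j^{1/k}$ is at least $2K$. W.h.p. this number exceeds $K$ for all $j$ and $k$, so one such set remains unchosen. By Lemma 2, if the maximum residual degree at a time $t\le K$ is less than $k$, then $v_t<\rho_j^{1/k}$.

It follows that a half-edge joining a set of size $j$ to an element with $g_a<j$ has mark below $\rho_j^{1/(g_a+1)}$.

Call a set $S$ of size $j$ *bad* if
$$
\sum_{a\in S:\,g_a<j}\frac1{g_a+1}>1 .
$$
A bad set has distinct half-edges with marks below $\rho_j^{1/k_1},\dots,\rho_j^{1/k_m}$, where $2\le k_r\le j$ and $\sum_r1/k_r\ge1+1/j!$. This necessary condition involves only the marks of that set, and it has probability at most $j^j\rho_j^{1+1/j!}$. The expected number of sets satisfying it is at most
$$
2KL^{L+1}(2/Q)^{1/L!}.
$$
For large $Q$, w.h.p. there are at most $\epsilon K/L$ bad sets.

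Finally put $z_a=\min(1,\pi_a/\alpha)$. For a set $S_i$ of size $j$ that is not bad, apply Lemma 3, with $j$ in place of $L$, to its elements with $\pi_a<\alpha$. This gives $\sum_{a\in S_i}(1-z_a)\le\gamma/\alpha$. Every feasible LP solution therefore satisfies
$$
\sum_a y_a\le\sum_a z_a+\sum_i x_i\sum_{a\in S_i}(1-z_a)\le\frac{\mathrm{GR}}{\alpha}+\epsilon K,
$$
by (5). Since $K\le\mathrm{GR}\le\mathrm{LP}$, the theorem follows. ∎

## V. Ensembles attaining the bound

In the examples, an optimal solution mixes common and rare elements in every set. The greedy algorithm exhausts the common elements first, and then finds too few sets that are rich in rare ones.

Both constructions have $M=LK$ elements, divided into at most three classes of constant degree, and a large fixed integer parameter $d$. Implied constants depend only on $L$. A *pattern* assigns a class to each half-edge of a set of a given size. Lemma 1 has two consequences.

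**(A)** If the expected number of sets with a pattern under independent labels is $O(K/d)$, then w.h.p. their actual number is $O(K/d)$. This is the Chernoff bound.

**(B)** Suppose this expectation is $\Omega(Kd)$. Fix $\eta>0$ and take $d$ large. Then w.h.p. every set $U$ of elements that includes at least a fraction $\eta$ of each class used by the pattern contains a set with that pattern. Indeed, a fixed $U$ fails with probability at most $(E+1)^4\exp[-\Omega(\eta^{L+1}Kd)]$ for patterns of size at most $L+1$, and there are at most $2^{LK}$ choices of $U$.

### A. Equal set sizes

**Theorem 2.** For every $L\ge2$ and $\epsilon>0$, there are ensembles with all sets of size $L$, at most three element degrees, and arbitrarily large mean element degree, such that w.h.p.
$$
\mathrm{OPT}\ge(1-\epsilon)LK,\qquad \mathrm{GR}\le(\alpha_L+\epsilon)LK .
$$

*Proof.* Let $\gamma$ attain the maximum in (1), and put $k=\gamma+1$. For $L\ge3$ we have $k<L$, since $k=L$ gives the value $(L-1)/L^2<1/4$. Set $p=2k$ for $L\ge3$ and $p=0$ for $L=2$, and let $q=k(p+2)-1$. The classes are as follows.

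| Class | Number of elements | Degree |
|---|---|---|
| $A_0$ | $(L-k)K$ | $Ld^{\,q}$ |
| $A_1$ | $K$ | $Ld^{\,q-p}$ |
| $A_2$ | $\gamma K$ | $Ld^{\,q-p-2}$ |

The number of sets is $N=E/L=\Theta(Kd^q)$. Moreover $W(A_1)=\Theta(d^{-p})$ and $W(A_2)=\Theta(d^{-p-2})$.

Consider the pattern with $L-k$, $1$, and $\gamma$ elements in the three classes. Since $p+\gamma(p+2)=q-1$, its expected count is $\Theta(Kd)$. By (B), every maximal disjoint family of sets with this pattern has at least $(1-\epsilon)K$ members. It has at most $K$ members because $|A_1|=K$. This proves the bound on OPT.

By (A), only $O(K/d)$ sets have $k$ or more elements in $A_2$, since $k(p+2)=q+1$. Likewise only $O(K/d)$ sets have $k+1$ or more elements in $A_1\cup A_2$. For $L\ge3$ this follows from $(k+1)p=q+1$, and for $L=2$ there are no such sets.

Successive nonempty classes have clock rates differing by a factor of at least $d^2$. Consider the clock time $d/R$, where $R$ is the degree of a given class. W.h.p. all but $O(K/d)$ clocks of that class and the earlier ones have rung by then, and only $O(K/d)$ clocks of later classes have. By Lemma 2, up to $O(K/d)$ exceptions, the first $(L-k)K$ elements in the covering order are those of $A_0$, and the next $K$ are those of $A_1$.

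Consequently, after $(L-k)K$ elements are covered, only $O(K/d)$ steps have gain above $k$. After $K$ more are covered, only $O(K/d)$ steps have gain above $\gamma$. With $g_a$ the gain of the step covering $a$, we obtain
$$
\begin{aligned}
\mathrm{GR}&\le K\gamma+\sum_{a\text{ covered}}\Big(1-\frac{\gamma}{g_a}\Big)\\
&\le K\gamma+(L-k)K\Big(1-\frac\gamma L\Big)+K\Big(1-\frac\gamma k\Big)+O(K/d)\\
&=\alpha_LLK+O(K/d).
\end{aligned}
$$
Taking $d$ large completes the proof. ∎

For $L=5$, the ensemble has $2K$, $K$, and $2K$ elements of degrees $5d^{23}$, $5d^{17}$, and $5d^{15}$. As $d\to\infty$, the greedy algorithm spends $2K/5$ steps at gain five, $K/3$ steps at gain three, and $4K/15$ steps at gain two. It covers $53K/15$ of the $5K$ elements.

### B. Arbitrary tie-breaking

**Theorem 3.** For every even $L$ and $\epsilon>0$, there is an ensemble with set sizes $L$ and $L+1$ on which w.h.p. every run of the greedy algorithm, however ties are broken, satisfies
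$$
\mathrm{GR}\le\Big(\frac34+\frac1{4(L+1)}+\epsilon\Big)\mathrm{OPT}.
$$

*Proof.* Put $\gamma=L/2$, and let $d$ be a large multiple of $L$. Take $\gamma K$ common elements of degree $2d^{L+1}$ and $\gamma K$ rare elements of degree $2d^{L-1}$. Take $dK$ large sets, of size $L+1$. The remaining half-edges form $\Theta(Kd^{L+1})$ sets of size $L$.

The rare class has weight $\Theta(d^{-2})$. Fix a small $\eta>0$. Applying (B) to the pattern with $\gamma$ elements of each class gives $\mathrm{OPT}\ge(1-\eta)LK$. By (A), only $O(K/d)$ large sets contain a rare element, and only $O(K/d)$ sets contain more than $\gamma$ rare elements.

By (B), a completely uncovered large set exists whenever a fraction $\eta$ of the common elements is uncovered. Every run must therefore choose large sets in its first $T=\lfloor(1-\eta)\gamma K/(L+1)\rfloor$ steps. Counting common and rare elements separately,
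$$
\mathrm{GR}\le\gamma K+\gamma(K-T)+O(K/d)
=LK\Big(1-\frac{(1-\eta)L}{4(L+1)}\Big)+O(K/d).
$$
Choose $\eta$ small and then $d$ large. ∎

For large $d$, these ensembles satisfy the hypothesis of Theorem 1. By (2), the guarantee $3/4-O(1/L)$ is thus optimal among all tie-breaking rules under that hypothesis, up to $O(1/L)$.

## VI. Analysis of arbitrary ensembles

**Theorem 4.** There is an absolute constant $c>0$ such that, for every ensemble, w.h.p. $\mathrm{GR}\ge(1-1/e+c)\,\mathrm{OPT}$.

Continue the run until all elements are covered. For $0\le y<M$, let $g(y)$ be the gain of the step that takes the coverage from at most $y$ to more than $y$. This function is nonincreasing, and $1/g$ integrates to one over each step. If $K$ sets cover $Y$ elements, then
$$
Kg(y)\ge Y-y. \tag{6}
$$
Integrating (6) gives the ratio $1-1/e$. We show that (6) cannot remain nearly tight on a random graph. We first treat the case of an almost perfect packing.

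**Lemma 4.** There is an absolute constant $\epsilon\in(0,0.005)$ with the following property. Consider a configuration model with at most $N$ sets, degrees at most $\Delta$, and largest set size $L\ge1/(2\epsilon)$. Put $H=LK$. The probability that the graph is simple and that

- (a) some family of at most $K$ sets covers at least $(1-\epsilon)H$ elements, and
- (b) $Kg(y)\le(1+\epsilon)H-y$ for all $0\le y\le H/2$

tends to zero. The convergence is uniform over degree sequences, for fixed $\Delta$ and a fixed lower bound on $K/N$.

*Proof.* Put $\eta=\sqrt\epsilon$, which we take sufficiently small. All implied constants in this proof are absolute. We may assume $M\ge(1-\epsilon)H$.

Let $\mathcal F$ consist of the $N'$ sets of size at least $L'=\lceil(1-\eta)L\rceil$. Put $n=\lfloor H/4\rfloor$. Order the elements by decreasing degree. Let $A_0$ be the first $n$, $A_1$ the next $n$, and $A_2$ the rest, and write $w_r=W(A_r)$.

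*Step 1: restrictions on the degree sequence.* Suppose the event occurs, and let $\mathcal O$ be the family in (a), padded with empty sets to $K$ members. Each member outside $\mathcal F$ falls short of size $L$ by more than $\eta L$, so there are at most $\eta K$ of them. Hence $\mathcal O\cap\mathcal F$ covers at least $(1-2\eta)H$ elements, and
$$
N'\ge(1-\eta)K. \tag{7}
$$

Let $t$ be the last time at which at most $2n$ elements are covered. Integrating (6) gives $t\le0.7K$. By (b), all residual degrees at time $t$ are at most $(1/2+2\epsilon)L$.

Suppose that, at time $t$, exactly $m$ members of $\mathcal O$ have been chosen and $z$ covered elements lie in the union of $\mathcal O$. Then
$$
(1-\epsilon)H\le z+(K-m)(1/2+2\epsilon)L,
$$
so $z\ge(1/2-3\epsilon)H+mL/2$. Since $z\le H/2$, we get $mL\le6\epsilon H$. At least $z-mL\ge(1/2-6\epsilon)H$ elements lie both in a chosen set and in an unchosen one. In particular,
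$$
R_a\ge2\quad\text{for all }a\in A_0 . \tag{8}
$$

At least $w_2E$ half-edges lead to uncovered elements at time $t$. The empirical law of the marks converges uniformly, so Lemma 2 gives $v_t\ge w_2-o(1)$ w.h.p. Only chosen sets can have more than $(1/2+2\epsilon)L$ marks below $v_t$. By the law of large numbers, the event of the lemma has probability $o(1)$ unless
$$
N'\,\Pr\big[\mathrm{Bin}(L',w_2)>(1/2+2\epsilon)L\big]\le0.8K. \tag{9}
$$
Apply the same argument at the last time with coverage at most $n$. The level is then at least $w_1-o(1)$, and all residual degrees are below $L'$. This gives
$$
N'w_1^{L'}\le0.8K. \tag{10}
$$

Conditions (7)–(10) concern only the degree sequence. It remains to show that, under these conditions, w.h.p. no family of at most $K$ members of $\mathcal F$ covers $(1-2\eta)H$ elements.

*Step 2: the number of families.* Put $s=L^{-1}\ln\max(1,N'/K)$. There are at most $e^{(s+1/L)H}$ such families.

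By (7), the probability in (9) is at most $0.9$. Chebyshev's inequality and $L^{-1/2}=O(\eta)$ then give $w_2\le1/2+O(\eta)$.

Let $D$ denote binary relative entropy, and define
$$
f(x)=D(x\,\|\,w_2),\qquad \lambda=\ln\frac{1-w_2}{w_2}\ge-O(\eta),\qquad \Lambda=1+|\lambda| .
$$
Direct computation gives
$$
f(x)=f(\tfrac12)+\lambda(x-\tfrac12)+D(x\,\|\,\tfrac12),\qquad f(\tfrac12)=\ln\cosh\frac\lambda2 . \tag{11}
$$
In particular, $f=O(\Lambda)$ and $f(1/2)\ge\Lambda/2-1.2$.

The first term of the binomial tail in (9) is at least $(L'+1)^{-1}e^{-L'f(x_0)}$, where $x_0=1/2+O(\eta)$. Thus (9) and (10) imply
$$
s\le f(\tfrac12)+O(\eta\Lambda),\qquad w_1\le e^{-s}. \tag{12}
$$

*Step 3: the probability for one family.* Fix a family with $h\le H$ half-edges. Fix also the numbers $h_0,h_1,h_2$ of these half-edges that lead to the three classes, and put $x=h_2/h$. Covering $(1-2\eta)H$ elements requires $h\ge(1-2\eta)H$ and $x\ge1/2-2\eta$.

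We suppress factors polynomial in $E$. By Lemma 1, the specified counts have probability at most
$$
e^{-hf(x)}\le\exp\{-H[f(x)-O(\eta\Lambda)]\}.
$$
In each of the following three cases, we bound the probability of these counts and of the required coverage by $e^{-H(s+c_0)}$, for an absolute $c_0>0$.

First let $x\ge0.51$. By (11), (12), and $D(x\|1/2)\ge2(x-1/2)^2$,
$$
f(x)\ge s+0.0002\Lambda-O(\eta\Lambda),
$$
which suffices.

In the other two cases $x<0.51$, and we use $f(x)\ge f(1/2)-O(\eta\Lambda)$. The number of half-edges exceeds the coverage by at most $2\eta H$, so at most $4\eta H$ half-edges lead to elements hit more than once. Hence at least $(0.49-5\eta)H$ elements of $A_0\cup A_1$ are hit exactly once. Each of $A_0$ and $A_1$ therefore contains at least $H/5$ such elements.

If $\Lambda\ge20$, we use the split between $A_0$ and $A_1$. Under independent labels it contributes an additional factor of at most
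$$
2^{h_0+h_1}\Big(\frac{w_1}{1-w_2}\Big)^{h_1}\le2^H(3e^{-s})^{H/5}\le e^{H(1-s/5)} .
$$
By (12), the total exponent per unit $H$ exceeds $s$ by at least
$$
f(\tfrac12)-\tfrac45s-1-O(\eta\Lambda)\ge\tfrac15f(\tfrac12)-1-O(\eta\Lambda)\ge\frac{\Lambda}{30}-O(\eta\Lambda).
$$

If $\Lambda<20$, we use the single hits in $A_0$. Given the counts, the partners in $A_0$ form a uniform $h_0$-subset of its half-edges. At the cost of a factor $E+1$, replace this subset by independent selections with the same density $u$. By (8), each element is then hit exactly once with probability $R_au(1-u)^{R_a-1}\le1/2$, independently of the others. By Hoeffding's inequality, at least $0.8n$ such hits have probability at most $e^{-0.18n}\le e^{-0.04H}$. The total exponent exceeds $s$ by at least $0.04-O(\eta)$.

Choose $\epsilon$ small enough that these three bounds hold and $1/L\le2\epsilon<c_0/2$. A union bound over the families and the polynomially many counts completes the proof. ∎

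*Proof of Theorem 4.* Write $Y=\mathrm{OPT}$ and $\delta=\epsilon/2$, with $\epsilon$ from Lemma 4. We may assume $\mathrm{GR}<Y$. Call the run *tight* if
$$
Kg(y)<Y-y+\delta Y\quad\text{for all }y\in[0.1Y,\,0.62Y]. \tag{13}
$$

Suppose (13) fails at $y_1$. By monotonicity, for $y\in[y_1-\delta Y,y_1]$,
$$
\frac1{Y-y}-\frac1{Kg(y)}\ge\frac{y-y_1+\delta Y}{Y^2}.
$$
Since $\mathrm{GR}\ge(1-1/e)Y>y_1$, this and (6) give
$$
1=\int_0^{\mathrm{GR}}\frac{dy}{Kg(y)}\le\ln\frac{Y}{Y-\mathrm{GR}}-\frac{\delta^2}{2}.
$$
Thus $\mathrm{GR}\ge(1-e^{-1-\delta^2/2})Y$. It remains to show that tight runs have probability $o(1)$.

In a tight run, (6) and (13) show that the integer $g(0.1Y)-g(0.1Y+\delta Y)$ is positive and less than $2\delta Y/K$. Hence $Y/K>1/\epsilon$.

Stop after $\lceil K/8\rceil$ steps, at coverage $y_0$. By (6), $y_0\ge(1-e^{-1/8})Y>0.1Y$. By tightness, for large $N$,
$$
y_0\le0.1Y+\Delta+\lceil K/8\rceil(0.9+\delta)Y/K\le0.22Y .
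$$

The remaining graph has largest set size $L=g(y_0)$. With $H=LK$,
$$
0.78Y\le Y-y_0\le H<Y-y_0+\delta Y .
$$
It follows that $L\ge1/(2\epsilon)$. The original optimal family covers at least $Y-y_0\ge(1-\epsilon)H$ of the remaining elements, which is (a). Since $y_0+H/2\le0.62Y$, condition (13) gives (b) for the rest of the run.

By Lemma 2, the remaining graph is conditionally a configuration model. Lemma 4 shows that the probability of a simple graph with a tight run is $o(1)$. ∎

## VII. Summary and Discussion

Theorems 1 and 2 determine the worst typical ratio of the greedy algorithm for every fixed set size in the limit of large mean element degree. For $L\le4$, the remark after Lemma 3 shows that $\alpha_L$ is a guarantee on every instance with sets of size $L$. Random graphs with three element degrees therefore come arbitrarily close to the worst case. For larger sets, randomness imposes the additional constraint (3). The guarantee reaches its minimum $53/75$ at $L=5$ and tends back to $3/4$.

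Reference [3] emphasized that the greedy algorithm and randomized LP rounding share a worst-case ratio but differ typically. This difference persists on their worst ensembles, if the LP solver may return any optimal solution. On a biregular graph with element degree $R$ and $K=N/R$, the solution $x_i=1/R$ is optimal, and rounding it covers a fraction tending to $1-1/e$ as $R\to\infty$. For fixed $L$, the optimal fraction tends to one by (B). Theorem 4 excludes such an example for the greedy algorithm.

The examples of Sec. V are computationally easy, since a maximal packing with the right degree pattern is nearly optimal. Theorem 3 shows that tie-breaking cannot recover this solution. To guarantee more than $3/4$ on all ensembles, an algorithm must sometimes decline the sets of maximum gain.

We have not determined the infimum of the typical ratio over all ensembles without the hypothesis of Theorem 1. It lies between $1-1/e+c$ and $53/75$, and our proof gives only a very small $c$. Whether it equals $53/75$ remains open.
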